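\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Capa}{cap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{N-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\St}{\Sigma^{\mathrm{tot}}}
\newcommand{\Sm}{\Sigma^{\mathrm{max}}}
\newcommand{\lc}{\lambda_{\mathrm c}}
\newcommand{\ld}{\lambda_{\mathrm d}}
\newcommand{\tc}{\tau_{\mathrm c}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
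\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Activation barriers of spiked random polynomials]{Activation barriers of spiked random polynomials and the complexity of local maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Metastability, Langevin dynamics, spherical spin glasses, landscape complexity, spiked tensors}

\begin{abstract}
We determine exponential time scales of Langevin dynamics, at fixed low temperature and in large dimension, for spherical spin glasses perturbed by a function of finitely many spike correlations. A free energy barrier is known to give a lower bound on the transition time. We prove that it gives the exact exponent whenever there are no spurious approximate local maxima at or above the height of the pass. This condition can be read from the annealed complexity of local maxima. Exponentially many saddles are allowed, and the transition state may break replica symmetry. For multi-spiked random polynomials, the barrier between two spikes is the difference of the free energies of two rank-one models. For suitable degrees this remains true past the topological transition, where the mixed saddle gives way to a spin glass. For a quadratic spike we find a sharp threshold: the free energy barrier is the true barrier above it, and is strictly too small below it.
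\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the time that Langevin dynamics needs to pass from one maximum of a spiked random polynomial to another. Piccolo~\cite{Pic} computed the annealed complexity of these landscapes, and found regions of zero complexity correlated with several spikes at once, which numerically appeared to consist of saddles. We show that these regions set the barriers between the spikes. This follows from a general principle. Where the complexity of \emph{local maxima} is negative, equilibrium thermodynamics gives the exact exponent of the transition times, however many other critical points there are.

\subsection{Model and main results}

Fix \(r\ge1\), a smooth function \(V\colon\R^r\to\R\), and a nonzero polynomial \(\xi(q)=\sum_{j\ge2}c_jq^j\) with \(c_j\ge0\). Let \(H_N\) be the centered Gaussian polynomial on \(\R^N\) with covariance \(N^{-1}\xi(\langle\sigma,\sigma'\rangle)\), and let \(u_1,\dots,u_r\) be deterministic orthonormal vectors. On the unit sphere \(\Sp\) we consider
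\[
f_N(\sigma)=V(m(\sigma))+H_N(\sigma),\qquad m(\sigma)=(\langle u_i,\sigma\rangle)_{i\le r}.
\]
The model is called \emph{pure} if \(\xi(q)=q^p/2\) with \(p\ge3\). Our principal example is
\begin{equation}\label{eq:model}
\xi(q)=\frac{q^p}{2},\qquad V(m)=\sum_{i=1}^r\lambda_im_i^k,\qquad \lambda_1\ge\dots\ge\lambda_r>0 .
\end{equation}
For \(k\ge3\) this is the model of~\cite{Pic} with equal degrees. For \(k=p\) it is the polynomial associated with a rank-\(r\) spiked tensor.

Fix an inverse temperature \(\beta\) and put \(\eps=1/(\beta N)\). Langevin dynamics is the diffusion on \(\Sp\) whose generator, reversible measure and Dirichlet form are
\[
\cL=\eps\Delta+\langle\nabla f_N,\nabla\,\cdot\,\rangle,\qquad
\mathrm d\mu=e^{f_N/\eps}\dd\sigma,\qquad
\cE(\phi)=\eps\int|\nabla\phi|^2\dd\mu .
\]
Derivatives are Riemannian, \(\mathrm d\sigma\) is the uniform probability measure, and \(\mu\) is not normalized. The dynamics tends to increase \(f_N\). We always let \(N\to\infty\) with \(\beta\) fixed.

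The mass of \(\{m(\sigma)\approx m\}\) is about \(e^{\Phi_\beta(m)/\eps}\), where the potential \(\Phi_\beta\) is given by the Crisanti--Sommers formula. Hence leaving a peak of \(\Phi_\beta\) takes at least the time
\begin{equation}\label{eq:arr}
\exp\{\beta N(\text{height of the peak}-\text{height of the pass})+o(N)\}.
\end{equation}
Our main results, Theorems~\ref{thm:cap} and~\ref{thm:time}, give the matching upper bound. They hold for every \(\xi\) and \(V\) and all large \(\beta\), under one landscape hypothesis: down to a level slightly below the pass, the approximate local maxima of \(f_N\) sit at the peaks. When each peak carries a single nondegenerate maximum, we also show that transition times are asymptotically exponential, and we identify the exponents of the small eigenvalues of \(-\cL\).

We give two applications. The first concerns~\eqref{eq:model} with \(k\ge3\). Let \(\cF_\beta(\lambda)\) be the free energy of the rank-one model of strength \(\lambda\), and set
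\begin{equation}\label{eq:lij}
\lambda_{ij}=\Big(\lambda_i^{-\frac2{k-2}}+\lambda_j^{-\frac2{k-2}}\Big)^{-\frac{k-2}2}.
\end{equation}
By Theorem~\ref{thm:multi}, the time to leave the spike \(u_i\) is
\[
\exp\Big\{\beta N\Big(\cF_\beta(\lambda_i)-\max_{j\ne i}\cF_\beta(\lambda_{ij})\Big)+o(N)\Big\}
\]
whenever the two-spike regions of~\cite{Pic} exist and lie above the ground state of the noise. For \(k=3\) and \(p\ge4\), among other cases, the formula holds down to the topological transition of~\cite{Pic} and in a neighborhood beyond it, where the pass breaks replica symmetry.

The second application concerns one quadratic spike. Here the pass is the equator, on which \(f_N\) is the pure \(p\)-spin glass. Theorem~\ref{thm:quad} gives an explicit threshold \(\ld\) such that~\eqref{eq:arr} is exact for \(\lambda>\ld\) and is wrong by an exponential factor for \(\lambda\) below \(\ld\). In this family our hypothesis is therefore sharp.

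\subsection{Motivation}

Critical points are counted in the hope of understanding dynamics. The link is well understood in fixed dimension as the temperature tends to zero, where a transition passes through one saddle~\cite{HKS,BEGK}. In large dimension at fixed temperature, entropy contributes to the exponent and exponentially many saddles may compete. One then replaces the energy by a constrained free energy, as in~\cite{FP}.

For a spin glass this replacement is not innocent. The configurations that carry the Gibbs measure at two nearby values of \(m\) can be far apart on the sphere, so a path in the \(m\)-variables need not lift to a path of configurations. Indeed, the physics literature predicts barriers that exceed the thermodynamic ones in the pure \(p\)-spin model~\cite{RBC,Riz}. We show that at low temperature such a discrepancy can only be caused by approximate local maxima, which are what the finite-rank large deviations of~\cite{GH,Pic} control.

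\subsection{Related work}

The complexity of the pure model was computed in~\cite{ABC,Sub}. One spike was treated in~\cite{BMMN,RBBC,ABL} and several in~\cite{Pic}. The loss of stability of equatorial maxima under a quadratic spike was described in~\cite{RBBC}, and was related to gradient flow in~\cite{SBCKZ}. Recovery of spikes by Langevin dynamics on short time scales, with diverging signal strength, is studied in~\cite{BGJ,BGP}.

On exponential time scales, Ben Arous and Jagannath~\cite{BJ} showed that free energy barriers force exponentially small spectral gaps. Gheissari and Jagannath~\cite{GJ} proved that the relaxation time of the pure model at low temperature is exponential in \(N\), without identifying the exponent. The preprint~\cite{BK} gives bounds in terms of index-one saddles. The closest result to ours is due to Gheissari, Grant and Yu~\cite{GGY}. For a Wigner matrix with a large spike, they identify the exponent of the mixing time as the difference of the spiked and null free energies. That landscape is quadratic and has only \(2N\) critical points. Sharp results are also known for mean-field models without spin glass interaction~\cite{BBI,BM}. We know of no earlier determination of a transition exponent whose transition state breaks replica symmetry.

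Huang and Sellke~\cite{HS}, building on~\cite{Sel}, proved fast mixing at low temperature when there are boundedly many critical points and each saddle has order \(N\) unstable directions. Functional inequalities for saddles with few unstable directions appear in~\cite{MS,LE}, in fixed dimension or at temperatures that vanish with the dimension. We need fixed temperature, exponentially many saddles, and possibly only one unstable direction.

Our results concern exponents and not prefactors, and the range of \(\beta\) is not explicit. When spurious maxima obstruct the pass, we do not determine the true barrier.

\subsection{Outline of proofs}

The first step is a dimension-free inequality \(\int\psi^2\dd\mu\le C\cE(\psi)\) for functions that vanish on the approximate local maxima. We cannot localize around each saddle, because the saddles need not be isolated. We instead integrate by parts along vector fields built from a spectral cutoff of the Hessian.

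The second step is the core of the argument. Suppose that the sphere had a bottleneck narrower than the pass of \(\Phi_\beta\). It would split \(\mu\) into two parts with potentials \(\Phi^+\) and \(\Phi^-\), and \(\Phi_\beta=\max(\Phi^+,\Phi^-)\). By the first step, no small smooth perturbation of \(\Phi^\pm\) has a local maximum away from its own peaks. This is a differential inequality in the viscosity sense. Somewhere on an optimal path the two parts must exchange dominance. The Crisanti--Sommers formula shows that \(\Phi_\beta\) has no corners, and a finite-dimensional argument then rules out the exchange. No description of the pure states is needed.

In the last step we analyze the complexity function of~\cite{Pic}. The passage from exact to approximate critical points follows an idea of~\cite{HS}. We include a direct proof in our setting.

\subsection{Overview}

Section~\ref{sec:main} contains the statements, and Section~\ref{sec:back} collects preliminary facts. The general theorems are proved in Section~\ref{sec:proofs} and the two applications in Section~\ref{sec:var}. Appendix~\ref{app} treats approximate critical points.

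\section{Main results}\label{sec:main}

Limits are in probability with respect to \(H_N\), and ``w.h.p.'' means with probability tending to one. We write \(\mathbf P_\sigma\) for the law of the dynamics started at \(\sigma\), given \(H_N\). The open unit ball of \(\R^r\) is \(\cD\), and \(B(\sigma,\delta)\) is a closed geodesic ball in \(\Sp\).

\subsection{Capacities}

\begin{defn}\label{def:phi}
For \(0\le s<1\), let
\[
G_\beta(s)=\frac12\inf_\zeta\left\{\beta\int_0^1\zeta(q)\xi'(q)\dd q+\frac1\beta\left(\int_0^{\hat q}\frac{\mathrm dq}{\hat\zeta(q)}+\log(1-\hat q)-\frac{s^2}{\hat\zeta(0)}\right)\right\}.
\]
The infimum is over distribution functions \(\zeta\) on \([0,1]\) with \(\zeta(\hat q)=1\) for some \(\hat q<1\), and \(\hat\zeta(q)=\int_q^1\zeta\). The \emph{potential} is \(\Phi_\beta(m)=V(m)+G_\beta(|m|)\). We write \(G_\infty,\Phi_\infty\) for the limits as \(\beta\to\infty\). The number \(E_0=G_\infty(0)\) is the limit of \(\max H_N\).

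The \emph{pass} between compact sets \(A,A'\subset\cD\) is
\[
\Gamma_\beta(A,A')=\sup_{\mathcal K}\min_{\mathcal K}\Phi_\beta ,
\]
where \(\mathcal K\subset\cD\) ranges over the compact connected sets that meet \(A\) and \(A'\). Disjoint nonempty compact sets \(A_1,\dots,A_n\subset\cD\) are \emph{separated} if \(\min_{A_a}\Phi_\beta>\Gamma_\beta(A_a,A_b)\) for all \(a\ne b\).
\end{defn}

\begin{defn}
For \(E\in[-\infty,\infty)\) and \(c>0\), the set of \emph{approximate local maxima above \(E\)} is
\[
\cM_N(E,c)=\{\sigma\colon f_N(\sigma)\ge E,\ |\nabla f_N(\sigma)|\le c,\ \nabla^2f_N(\sigma)\preceq c\}.
\]
For disjoint closed sets \(\cA,\cA'\subset\Sp\), the capacity \(\Capa(\cA,\cA')\) is the infimum of \(\cE(\phi)\) over Lipschitz functions equal to \(1\) on \(\cA\) and to \(0\) on \(\cA'\).
\end{defn}

The first result says that saddles never trap the dynamics. It has no hypothesis on the landscape.

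\begin{thm}\label{thm:saddle}
For all \(\xi\), \(V\) and \(c>0\) there are \(\beta_0\) and \(C\) such that the following holds w.h.p.\ for each \(\beta\ge\beta_0\). Every Lipschitz function \(\psi\) that vanishes on \(\cM_N(-\infty,c)\) satisfies \(\int\psi^2\dd\mu\le C\cE(\psi)\). From every initial point, the dynamics reaches \(\cM_N(-\infty,c)\) by time \(C\beta N\) with probability at least \(1-e^{-N}\).
\end{thm}

Our main theorem is the following. For \(I\subset\{1,\dots,n\}\) we write \(A_I=\bigcup_{a\in I}A_a\), and similarly \(\cA_I\).

\begin{thm}\label{thm:cap}
For all \(\xi\), \(V\) and \(c>0\) there is \(\beta_0\) such that the following holds for each \(\beta\ge\beta_0\). Let \(A_1,\dots,A_n\) be separated. Let \(\cA_a\subset\{\sigma\colon m(\sigma)\in A_a\}\) be closed sets, which may depend on \(H_N\), and suppose that w.h.p.
\begin{equation}\label{eq:hyp}
\cM_N(E,c)\subset\cA_1\cup\dots\cup\cA_n .
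\end{equation}
Then, for every nonempty proper subset \(I\) with \(\Gamma_\beta(A_I,A_{I^{\mathrm c}})>E\),
\[
\lim_{N\to\infty}\frac1{\beta N}\log\Capa(\cA_I,\cA_{I^{\mathrm c}})=\Gamma_\beta(A_I,A_{I^{\mathrm c}}).
\]
\end{thm}

We assume no nondegeneracy of \(\Phi_\beta\) and nothing about the minimizer \(\zeta\).

\subsection{Transition times and small eigenvalues}

\begin{defn}\label{def:simple}
The model has \emph{simple wells above \(E\)} if there are distinct strict local maxima \(m^1,\dots,m^n\in\cD\) of \(\Phi_\infty\), random points \(\sigma_1,\dots,\sigma_n\), and \(c_0>0\) such that:
\begin{enumerate}
\item w.h.p., \(\nabla f_N(\sigma_a)=0\) and \(\nabla^2f_N(\sigma_a)\preceq-c_0\);
\item \(m(\sigma_a)\to m^a\) and \(f_N(\sigma_a)\to\Phi_\infty(m^a)>E\);
\item for every \(\delta>0\) there is \(c>0\) such that w.h.p.\ \(\cM_N(E,c)\subset\bigcup_aB(\sigma_a,\delta)\).
\end{enumerate}
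Given \(\delta\), we call \(B_a=B(\sigma_a,\delta)\) a \emph{well}, and we let \(T_a\) be the hitting time of \(\bigcup_{b\ne a}B_b\). We put
\[
A_a=\{m\colon|m-m^a|\le2\delta\},\qquad \Phi_a=\max_{A_a}\Phi_\beta,\qquad\Gamma_{ab}=\Gamma_\beta(A_a,A_b),
\]
and label the wells so that \(\Phi_1\ge\dots\ge\Phi_n\). The \emph{depths} \(d_1\ge\dots\ge d_{n-1}\) are the numbers \(\Phi_a-\max_{b<a}\Gamma_{ab}\), \(a\ge2\), in decreasing order.
\end{defn}

Let \(0=\Lambda_0<\Lambda_1\le\Lambda_2\le\cdots\) be the eigenvalues of \(-\cL\).

\begin{thm}\label{thm:time}
Suppose that the model has simple wells above \(E\). Let \(\delta\) be small enough, let \(\beta\ge\beta_0(\delta)\), and assume that \(\Gamma_{ab}>E\) for all \(a\ne b\).
\begin{enumerate}
\item If \(n\ge2\), there are numbers \(R_a\), depending on \(H_N\), such that
\[
\sup_{\sigma\in B_a,\ s\ge0}\big|\mathbf P_\sigma(R_aT_a>s)-e^{-s}\big|\to0,\qquad
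-\frac1{\beta N}\log R_a\to\Phi_a-\max_{b\ne a}\Gamma_{ab}.
\]
\item If \(E=-\infty\), then \(-(\beta N)^{-1}\log\Lambda_j\to d_j\) for \(1\le j<n\), and w.h.p.\ \(\Lambda_n\ge1/C\).
\item If \(V\) is a homogeneous polynomial and \(V(m^a)>0\) for all \(a\), then \(-(\beta N)^{-1}\log\Lambda_j\to d_j\) for every \(j\) with \(d_j\ge2\max(E,E_0)+1\).
\end{enumerate}
\end{thm}

\subsection{Analyzing the barriers}

We now take the model to be pure, and recall the complexity functions of~\cite[Section 2]{Pic}, written for general \(V\). Set
\[
E_\infty=\sqrt{\frac{2(p-1)}p},\qquad\tc=\frac{p-2}{\sqrt{2p(p-1)}} .
\]
Let \(\Omega\) be the logarithmic potential of the semicircle law on \([-2,2]\). It is even and equals \(t^2/4-1/2\) on \([-2,2]\). For \(t=g+1/g\) with \(0<g\le1\) we have \(\Omega(t)=g^2/2-\log g\) and \(\Omega'(t)=g\).

\begin{defn}
For \(|m|\le1\) and \(x\in\R\), put \(h=\nabla V(m)\), \(\tau=h\cdot m/p\), \(y=x-V(m)+\tau\) and \(t=2y/E_\infty\). Let \(\gamma_1\ge\dots\ge\gamma_r\) be the eigenvalues of \(\xi''(1)^{-1/2}(I-mm^\top)^{1/2}\nabla^2V(m)(I-mm^\top)^{1/2}\). Define
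\[
\St(m,x)=\frac{1+\log(p-1)}2+\frac12\log(1-|m|^2)-\frac{|h|^2}p+p\tau^2-(y-\tau)^2+\Omega(t)
\]
and \(\Sm=\St-L(\gamma,t)\). Here \(L=\infty\) for \(t<2\). For \(t\ge2\), with \(\rho_i=\gamma_i+1/\gamma_i\),
\[
L(\gamma,t)=\sum_{i\colon\gamma_i>1,\ \rho_i>t}\ \frac14\int_t^{\rho_i}\Big(2\gamma_i-s-\sqrt{s^2-4}\Big)\dd s .
\]
\end{defn}

Note that, for \(0<g\le1\), we have \(L(\gamma,g+1/g)>0\) exactly when \(\gamma_1>1/g\). The next proposition reduces~\eqref{eq:hyp} to a finite-dimensional inequality.

\begin{prop}\label{prop:crit}
In the pure model, let \(O\) be an open set containing \(\{(m,x)\colon x\ge E,\ \Sm(m,x)\ge0\}\). Then there is \(c>0\) such that w.h.p.\ \((m(\sigma),f_N(\sigma))\in O\) for all \(\sigma\in\cM_N(E,c)\).
\end{prop}

For the model~\eqref{eq:model}, let \(\cF_\beta(\lambda)=\sup_{0\le s<1}\{\lambda s^k+G_\beta(s)\}\). This is the limit of \(\eps\log\mu(\Sp)\) for a single spike of strength \(\lambda\). Let \(\lc\) be the smallest \(\lambda\) for which
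\begin{equation}\label{eq:w}
k^2\lambda^2(1-w)^{k-2}w=\frac p2,\qquad 0<w\le\frac1{\max(p,k)-1},
\end{equation}
has a solution. For \(\lambda\ge\lc\) the solution \(w(\lambda)\) is unique, and we define the increasing function
\[
E(\lambda)=\mathsf e(w(\lambda)),\qquad\text{where}\quad\mathsf e(w)=\sqrt{\frac p2}\,\frac{1+(k-1)w}{k\sqrt w}.
\]
The inequality \(\lambda_{ij}\ge\lc\) is the condition \(\eta\le\eta_{\mathrm c}\) of~\cite[Theorem 2.9]{Pic} for a point of zero complexity correlated with \(u_i\) and \(u_j\). The energy of that point is \(E(\lambda_{ij})\).

\begin{thm}\label{thm:multi}
Consider~\eqref{eq:model} with \(p,k\ge3\) and \(r\ge2\). The following holds for every \((\lambda_1,\dots,\lambda_r)\) in an open neighborhood of the set
\begin{equation}\label{eq:region}
\{\lambda_{ij}\ge\lc\ \text{ and }\ E(\lambda_{ij})>E_0\ \text{ for all }i\ne j\}.
\end{equation}
Theorem~\ref{thm:time} applies, for small \(\delta\) and large \(\beta\), with wells at \(\sqrt{1-w(\lambda_i)}\,e_i\), and also at their negatives if \(k\) is even. For a well \(a\) of the spike \(u_i\),
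\[
-\frac1{\beta N}\log R_a\to\cF_\beta(\lambda_i)-\max_{j\ne i}\cF_\beta(\lambda_{ij}).
\]
For odd \(k\) the depths are \(\cF_\beta(\lambda_i)-\cF_\beta(\lambda_{1i})\), \(2\le i\le r\). For even \(k\) each of these occurs twice, and \(\cF_\beta(\lambda_1)-\cF_\beta(\lambda_{12})\) occurs in addition. We have \(-(\beta N)^{-1}\log\Lambda_j\to d_j\) whenever \(d_j\) exceeds a constant depending only on \(p\) and \(k\).
\end{thm}

\begin{rmk}
Suppose that \(E(\lc)>E_0\). This holds for \(k=3\) and all \(p\ge4\), and for each \(k\) when \(p\) is large. Then the theorem covers values \(\lambda_{ij}<\lc\), and for these the pass breaks replica symmetry at low temperature. Indeed, suppose that the optimal \(\zeta\) in \(\cF_\beta(\lambda_{ij})\) had a single atom \(q\), and put \(\chi=\beta(1-q)\). Stationarity and the de Almeida--Thouless condition would give
\[
k\lambda_{ij}s^{k-2}\chi=1,\qquad q=s^2+\chi^2\xi'(q),\qquad\chi^2\xi''(q)\le1 .
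\]
As \(\beta\to\infty\) these relations yield a solution of~\eqref{eq:w}, which is impossible for \(\lambda_{ij}<\lc\).
\end{rmk}

For \(k=2\) we have \(\lc=pE_\infty/4\). We define
\[
\ld=\frac p4\Big(E_0+\sqrt{E_0^2-E_\infty^2}\Big).
\]
For \(p=3\) these values are \(\lc\approx0.87\) and \(\ld\approx1.03\).

\begin{thm}\label{thm:quad}
Consider~\eqref{eq:model} with \(p\ge3\), \(k=2\), \(r=1\) and \(\lambda>\lc\). W.h.p.\ there are nondegenerate local maxima \(\sigma_\pm\) with \(m(\sigma_\pm)\to\pm\sqrt{1-w(\lambda)}\). For large \(\beta\), the barrier of \(\Phi_\beta\) between them is \(D_\beta=\cF_\beta(\lambda)-\cF_\beta(0)\). Start the dynamics from \(\mu\) conditioned on \(B(\sigma_+,\delta)\), and let \(T\) be the hitting time of \(B(\sigma_-,\delta)\). For small \(\delta\) and large \(\beta\):
\begin{enumerate}
\item if \(\lambda>\ld\), then Theorem~\ref{thm:time} applies and \((\beta N)^{-1}\log T\to D_\beta\);
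\item if \(\lambda<\ld\), then w.h.p.\ \((\beta N)^{-1}\log T\ge D_\beta+\eta\), for some \(\eta=\eta(p,\lambda)>0\).
\end{enumerate}
Here probabilities refer to both the disorder and the dynamics.
\end{thm}

\begin{rmk}
Let \(\xi\) be any mixture, and let \(V(m)=\lambda m^2\) with \(\lambda\) large. Then \(f_N/\lambda\) is close in \(C^2\) to \(m^2\), whose critical set consists of two nondegenerate poles and an unstable equator. Also \(G_\infty(s)=\sqrt{\xi'(1)(1-s^2)}\) for \(s\) near \(1\)~\cite{CSen}. So the maxima of \(f_N\) on the two hemispheres are simple wells above \(-\infty\), and the spectral gap is \(e^{-\beta ND_\beta+o(N)}\). This includes mixtures for which the equator has full replica symmetry breaking.
\end{rmk}

\section{Background}\label{sec:back}

From now on we write \(f\) and \(H\) for \(f_N\) and \(H_N\). The letter \(C\) denotes constants independent of \(N\), and norms of matrices and tensors are operator norms. Those constants that enter the choice of \(\beta_0\) are also independent of \(\beta\ge2\).

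\subsection{Hessians and approximate critical points}

Let \(\mathbf W(\sigma)\) be the compression to \(\sigma^\perp\) of the Euclidean Hessian of \(H\), divided by \(\sqrt{\xi''(1)}\). For fixed \(\sigma\) it is a GOE matrix with off-diagonal variance \(1/N\). If \(\partial_{\mathrm{rad}}\) denotes the radial derivative, then
\begin{equation}\label{eq:hess}
\nabla^2f=\sqrt{\xi''(1)}\,\mathbf W+(\text{a matrix of rank at most }r)-\partial_{\mathrm{rad}}f .
\end{equation}

\begin{lem}\label{lem:reg}
There is \(K\) such that w.h.p.\ the Euclidean derivatives of \(H\) of order at most \(4\) have norm at most \(K\) on the ball of radius \(2\). The spectral distribution of \(\mathbf W(\sigma)\) converges to the semicircle law uniformly in \(\sigma\). For each \(\theta>0\) there is \(n_0\) such that w.h.p.\ no \(\mathbf W(\sigma)\) has more than \(n_0\) eigenvalues above \(2+\theta\).
\end{lem}

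\begin{proof}
The first claim is the usual net bound for the norm of a Gaussian tensor. It makes the eigenvalues of \(\mathbf W(\sigma)\) Lipschitz in \(\sigma\), so it suffices to prove the other claims on a net of \(e^{CN}\) points. Normalized Lipschitz traces of a GOE matrix concentrate at speed \(N^2\), which gives the second claim. The function \((\sum_j(\lambda_j(\mathbf W)-2)_+^2)^{1/2}\) has median \(o(1)\) and is \(1\)-Lipschitz for the Hilbert--Schmidt norm. Hence \(n_0\) eigenvalues exceed \(2+\theta/2\) with probability at most \(e^{-n_0\theta^2N/C}\). This beats the size of the net for large \(n_0\).
\end{proof}

In the pure model \(H(\sigma)\), \(\nabla H(\sigma)\) and \(\mathbf W(\sigma)\) are independent. After division by \(\sqrt{\xi''(1)}\), the finite-rank term in~\eqref{eq:hess} has eigenvalues \(\gamma_i\) and the radial derivative equals \(t\); see~\cite[Lemmas 3.4 and 4.1]{Pic}. The next lemma is proved in Appendix~\ref{app}.

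\begin{lem}\label{lem:kr}
In the pure model, fix \((m_0,x_0)\) with \(|m_0|\le1\), and let \(\gamma,t\) be the corresponding parameters. Fix a closed set \(S\subset\R\). For a GOE matrix \(\mathbf W\) put
\[
Z_N=\sqrt{\xi''(1)}\Big(\lambda_{\max}\big(\mathbf W+\textstyle\sum_i\gamma_ie_ie_i^\top\big)-t\Big),\qquad
\mathcal I=-\lim_{\iota\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathbb P(\dist(Z_N,S)\le\iota).
\]
If \(\St(m_0,x_0)<\mathcal I\), then there is \(\iota>0\) such that w.h.p.\ no \(\sigma\) satisfies
\begin{equation}\label{eq:approx}
\max\big\{|\nabla f(\sigma)|,\ |m(\sigma)-m_0|,\ |f(\sigma)-x_0|,\ \dist(\lambda_{\max}(\nabla^2f(\sigma)),S)\big\}\le\iota .
\end{equation}
\end{lem}

We use it in three cases.
\begin{itemize}
\item[(K1)] If \(S=\R\), then \(\mathcal I=0\).
\item[(K2)] If \(S=(-\infty,0]\), then \(\mathcal I\ge L(\gamma,t)\). This is the lower tail bound~\cite[Corollary 3.8]{Pic}, which rests on~\cite{GH}, together with the lower semicontinuity of \(L\)~\cite[Lemma 4.5]{Pic}.
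\item[(K3)] Let \(t=g+1/g\) with \(0<g<1\), and let \(\gamma_1<1/g\). The top eigenvalue in \(Z_N\) tends to \(\gamma_1+1/\gamma_1\) if \(\gamma_1>1\), and to \(2\) otherwise. So \(Z_N\) tends to a negative constant. By Gaussian concentration, \(\mathcal I>0\) for \(S=[-c_0,\infty)\) with \(c_0>0\) small.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
W.h.p.\ \(|f|\le C\). The set of \((m,x)\notin O\) with \(|m|\le1\), \(|x|\le C\) and \(x\ge E\) is compact. Apply (K2) at each of its points and take a finite subcover.
\end{proof}

\subsection{Large deviations of the correlations}

A ball of radius \(1/\beta\) has uniform measure at least \((C\beta)^{-N}\). So w.h.p., for all \(\sigma\),
\begin{equation}\label{eq:ball}
\eps\log\mu(B(\sigma,1/\beta))\ge f(\sigma)-C\beta^{-1}\log\beta .
\end{equation}

\begin{lem}\label{lem:ldp}
Almost surely, the images of \(\mu\) under \(m\) satisfy the large deviation principle with speed \(1/\eps\) and rate \(-\Phi_\beta\), extended by \(+\infty\) outside \(\cD\). The function \(G_\beta(|m|)\) is concave in \(m\), is concave in \(|m|^2\), and tends to \(-\infty\) as \(|m|\to1\). As \(\beta\to\infty\) it converges locally uniformly on \(\cD\) to
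\begin{equation}\label{eq:Ginf}
G_\infty(|m|)=\inf_h\{F_\infty(h)-h\cdot m\},\qquad F_\infty(h)=\lim_{N\to\infty}\max_\sigma\{H(\sigma)+h\cdot m(\sigma)\}.
\end{equation}
\end{lem}

\begin{proof}
The Crisanti--Sommers formula~\cite{CS}, proved in~\cite{Tal,Chen}, states that \(\eps\log\int e^{(H+h\cdot m)/\eps}\dd\sigma\) converges almost surely to
\[
F_\beta(h)=\frac12\inf_\zeta\left\{\beta\int_0^1\zeta\xi'+\beta|h|^2\hat\zeta(0)+\frac1\beta\left(\int_0^{\hat q}\frac{\mathrm dq}{\hat\zeta(q)}+\log(1-\hat q)\right)\right\}.
\]
The function \(F_\beta\) is convex, being a limit of convex functions. The formula shows that \(F_\beta(h)-\beta|h|^2/2\) is concave. Hence \(F_\beta\) is differentiable. The G\"artner--Ellis theorem and Varadhan's lemma~\cite{DZ} give the large deviation principle with potential \(V(m)+\inf_h\{F_\beta(h)-h\cdot m\}\). Exchanging the two infima identifies this with \(\Phi_\beta\).

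Both concavity statements follow, since in each case we have an infimum of affine functions. Comparison with \(H=0\) gives \(|G_\beta(s)-\frac1{2\beta}\log(1-s^2)|\le K\). Finally, \(F_\beta\) increases to \(F_\infty\), by Jensen's inequality and~\eqref{eq:ball}. For \(|m|<1\) the functions \(F_\beta(h)-h\cdot m\) are continuous and coercive, so their infima converge. Concavity makes the convergence locally uniform.
\end{proof}

\subsection{Reversible diffusions}

We need three standard facts.
\begin{itemize}
\item[(D1)] If \(\nabla^2f\preceq-c\) on a ball \(B\) of radius less than \(\pi/2\), then \(\int_B(\phi-\bar\phi)^2\dd\mu\le c^{-1}\cE(\phi)\), where \(\bar\phi\) is the \(\mu\)-average on \(B\). This is the Bakry--\'Emery criterion on a convex domain~\cite{BGL}.
\item[(D2)] If \(f\) and \(\nabla^2f\) are bounded by a constant, then \(\|e^{\cL}\phi\|_\infty\le e^{C/\eps}\|\phi\|_{L^2(\mu)}\). To see this, integrate Wang's inequality~\cite{Wang}, \((e^{\cL}\phi)^2(\sigma)\le e^{C/\eps}e^{\cL}(\phi^2)(\sigma')\), over \(\sigma'\). By domination the bound also holds for killed semigroups.
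\item[(D3)] If \(\chi\ge1\) on a closed set \(S\), then \(\int\mathbf P_\sigma(S\text{ is hit by time }T)\dd\mu\le e(\int\chi^2\dd\mu+T\cE(\chi))\). Indeed, the Laplace transform at \(1/T\) of the hitting time minimizes the last bracket, and its integral equals the minimum~\cite{FOT}.
\end{itemize}
Since \(\mu(f\le x)\le e^{x/\eps}\), (D3) gives, for \(x<x'\),
\begin{equation}\label{eq:fall}
\int\mathbf P_\sigma(\{f\le x\}\text{ is hit by time }T)\dd\mu\le C(1+T)e^{x'/\eps}.
\end{equation}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the escape from saddles}

We prove a version of Theorem~\ref{thm:saddle} that allows small tilts. Call a quadratic polynomial \(Q\) on \(\R^r\) \emph{small} if \(|\nabla Q|<c/4\) and \(\|\nabla^2Q\|<c/4\) on the closure of \(\cD\).

\begin{lem}\label{lem:coer}
There are \(\beta_0\) and \(C\), depending on \(\xi,V,c\), such that for \(\beta\ge\beta_0\), w.h.p.,
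\[
\int\psi^2e^{-Q(m)/\eps}\dd\mu\le C\eps\int|\nabla\psi|^2e^{-Q(m)/\eps}\dd\mu
\]
for all small \(Q\) and all Lipschitz \(\psi\) that vanish on \(\cM_N(-\infty,c)\).
\end{lem}

\begin{proof}
In this proof \(f\), \(\mu\) and \(\cE\) refer to \(f_N-Q(m)\). Let \(\mathbf M(\sigma)\) be its Hessian, viewed as a symmetric \(N\times N\) matrix that annihilates \(\sigma\). At every point where \(\psi\ne0\) and \(|\nabla f|\le c/2\), we have \(\lambda_{\max}(\mathbf M)\ge c/2\).

Expanding \(\int|\nabla\psi+\psi\nabla f/(2\eps)|^2\dd\mu\ge0\) and integrating by parts gives
\begin{equation}\label{eq:witten}
\cE(\psi)\ge\int\psi^2\Big(\frac{|\nabla f|^2}{4\eps}+\frac{\Delta f}2\Big)\dd\mu\ge N\int\psi^2\Big(\frac\beta4|\nabla f|^2-C\Big)\dd\mu .
\end{equation}
For a smooth vector field \(Y\), put \(D=Yf/\eps+\dv Y\), so that \(\int Y\phi\dd\mu=-\int D\phi\dd\mu\). Expanding \(\int(Y\psi+D\psi)^2\dd\mu\ge0\) in the same way gives
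\begin{equation}\label{eq:Y}
\eps\int(Y\psi)^2\dd\mu\ge\int\psi^2\,(YYf+\eps\,Y\!\dv Y)\dd\mu .
\end{equation}

Let \(\varphi\in C_c^\infty((0,\infty))\) take values in \([0,1]\). For a unit vector \(v\in\R^N\), define the tangent field \(Y_v=\varphi(\mathbf M)v\). By Lemma~\ref{lem:reg}, the first two derivatives of \(\mathbf M\) in unit directions have norm at most \(C\). The same holds for \(\varphi(\mathbf M)=\int\hat\varphi(s)e^{is\mathbf M}\dd s\), by Duhamel's formula. Thus \(\|\nabla Y_v\|\le C\) and \(|\nabla\dv Y_v|\le CN\), and therefore
\[
Y_vY_vf+\eps\,Y_v\!\dv Y_v\ge\langle Y_v,\mathbf MY_v\rangle-C(|\nabla f|+\beta^{-1})|Y_v| .
\]
The left side is a quadratic form in \(v\). Its sum over an orthonormal basis does not depend on the basis, so at each point we may evaluate it in an eigenbasis of \(\mathbf M\). Also \(\sum_v(Y_v\psi)^2=|\varphi(\mathbf M)\nabla\psi|^2\le|\nabla\psi|^2\). Summing~\eqref{eq:Y} over a basis, we obtain
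\begin{equation}\label{eq:trace}
\cE(\psi)\ge\int\psi^2\Big(\Tr[\mathbf M\varphi(\mathbf M)^2]-C(|\nabla f|+\beta^{-1})\Tr\varphi(\mathbf M)\Big)\dd\mu .
\end{equation}

We use two cutoffs, according to the position \(b=2\sqrt{\xi''(1)}-\partial_{\mathrm{rad}}f\) of the edge of the bulk. Put \(\theta=c/20\), and let \(K'\) bound \(\|\mathbf M\|\). We apply~\eqref{eq:hess} and Lemma~\ref{lem:reg}.
\begin{itemize}
\item Where \(b\le4\theta\), at most \(C\) eigenvalues of \(\mathbf M\) exceed \(5\theta\). Take \(\varphi=0\) below \(5\theta\) and \(\varphi=1\) on \([10\theta,K']\).
\item Where \(b\ge3\theta\), at least \(N/C\) eigenvalues exceed \(2\theta\). Take \(\varphi=0\) below \(\theta\) and \(\varphi=1\) on \([2\theta,K']\).
\end{itemize}
In both cases, at points with \(\psi\ne0\) and \(|\nabla f|\le c/2\),
\[
\Tr[\mathbf M\varphi(\mathbf M)^2]\ge c_1\Tr\varphi(\mathbf M)\ge c_1
\]
for a constant \(c_1>0\). Choose \(\iota\) small and then \(\beta_0\) large. Then the bracket in~\eqref{eq:trace} is at least \(c_1/2\) at such points if \(|\nabla f|\le2\iota\), and the last bracket in~\eqref{eq:witten} is at least \(c_1\) if \(|\nabla f|\ge\iota\).

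The functions \(|\nabla f|\) and \(b\) are \(C\)-Lipschitz. So there are \(C\)-Lipschitz functions with \(\chi_0^2+\chi_1^2+\chi_2^2=1\), supported respectively in
\[
\{|\nabla f|\ge\iota\},\qquad\{|\nabla f|\le2\iota,\ b\le4\theta\},\qquad\{|\nabla f|\le2\iota,\ b\ge3\theta\}.
\]
Apply~\eqref{eq:witten} to \(\chi_0\psi\), and~\eqref{eq:trace} to \(\chi_1\psi\) and \(\chi_2\psi\). The IMS localization identity gives
\[
\frac{c_1}2\int\psi^2\dd\mu\le\sum_j\cE(\chi_j\psi)=\cE(\psi)+\eps\sum_j\int|\nabla\chi_j|^2\psi^2\dd\mu .
\]
The last term is absorbed for large \(N\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
The inequality is the case \(Q=0\). Together with (D2), it bounds the probability of avoiding \(\cM_N(-\infty,c)\) up to time \(s\ge1\) by \(e^{C/\eps-(s-1)/C}\).
\end{proof}

\subsection{Proof of the capacity theorem}

Fix \(\beta\ge\beta_0\) and write \(\Phi=\Phi_\beta\). Convergence in probability can be checked along almost surely convergent subsequences. We may therefore fix a sequence of realizations for which Lemma~\ref{lem:ldp} holds, and for which~\eqref{eq:hyp} and the conclusions of Lemmas~\ref{lem:reg} and~\ref{lem:coer} hold for all large \(N\).

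To a sequence of Lipschitz functions \(\phi=\phi_N\colon\Sp\to[0,1]\) we attach the \emph{restricted potential}
\[
\Phi^\phi(m_0)=\lim_{\rho\downarrow0}\limsup_{N\to\infty}\eps\log\int_{\{|m(\sigma)-m_0|<\rho\}}\phi^2\dd\mu\ \in[-\infty,\Phi(m_0)] .
\]
It is upper semicontinuous, and it gives a large deviation upper bound for \(\phi^2\mu\) on compact subsets of \(\cD\). The proof rests on two lemmas.

\begin{lem}[Restricted potentials]\label{lem:restr}
Let \(A\subset\cD\) be compact and let \(\kappa>E\). Suppose that \(\cE(\phi)\le e^{\kappa/\eps}\), and that \(\phi\) vanishes at all \(\sigma\in\cM_N(E,c)\) with \(m(\sigma)\notin A\). Then \(\Psi=\Phi^\phi\) has the following properties at each \(m_0\in\cD\) with \(\Psi(m_0)>\kappa\).
\begin{itemize}
\item[(P1)] If \(m_0\notin A\), then \(m_0\) is not a local maximum of \(\Psi-Q\) for any small \(Q\).
\item[(P2)] For all sufficiently small \(v\), we have \(\Psi(m_0+v)+\Psi(m_0-v)\ge2\Psi(m_0)-C|v|^2\).
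\end{itemize}
Moreover, \(\Phi\) is differentiable on \(\cD\) with locally Lipschitz gradient.
\end{lem}

Taking \(\phi=1\) in (P1), we record for later use that
\begin{equation}\label{eq:peaks}
\text{every local maximum of \(\Phi\) of height greater than \(E\) lies in \(A_1\cup\dots\cup A_n\).}
\end{equation}

\begin{lem}[No splitting]\label{lem:split}
Put \(A^+=A_I\) and \(A^-=A_{I^{\mathrm c}}\), and let \(\kappa<\Gamma_\beta(A^+,A^-)\). There are no upper semicontinuous functions \(\Phi^\pm\) with \(\Phi=\max(\Phi^+,\Phi^-)\) such that \(\Phi^\pm\) satisfies {\rm(P1)} and {\rm(P2)} with \(A=A^\pm\).
\end{lem}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:cap} (Upper bound)]
Fix \(\eta>0\). For a compact set \(A\subset\cD\) and a level \(P\), let \(g_{A,P}\) equal \(\min\{1,(\Phi-P)/\eta\}\) on the components of \(\{\Phi>P\}\) that meet \(A\), and \(0\) elsewhere. This function is Lipschitz, and Lemma~\ref{lem:ldp} gives
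\begin{equation}\label{eq:test}
\limsup_{N\to\infty}\eps\log\cE(g_{A,P}\circ m)\le P+\eta .
\end{equation}
For \(a\in I\) take \(P_a=\Gamma_\beta(A_a,A_{I^{\mathrm c}})\). Then \(g_{A_a,P_a}\) vanishes on \(A_{I^{\mathrm c}}\). By separation it equals \(1\) on \(A_a\) for small \(\eta\). Use the test function \(\max_{a\in I}g_{A_a,P_a}\circ m\), and let \(\eta\to0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap} (Lower bound)]
Suppose that the bound fails. Then there is \(\kappa\in(E,\Gamma_\beta(A_I,A_{I^{\mathrm c}}))\) such that, along a subsequence, \(\cE(\phi)\le e^{\kappa/\eps}\) for some \(\phi\colon\Sp\to[0,1]\) equal to \(1\) on \(\cA_I\) and to \(0\) on \(\cA_{I^{\mathrm c}}\). Along this subsequence define \(\Phi^+=\Phi^\phi\) and \(\Phi^-=\Phi^{1-\phi}\). Since \(\frac12\le\phi^2+(1-\phi)^2\le1\), we have \(\Phi=\max(\Phi^+,\Phi^-)\). By~\eqref{eq:hyp}, Lemma~\ref{lem:restr} applies to both functions. This contradicts Lemma~\ref{lem:split}.
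\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:restr}]
Suppose that (P1) fails. After adding a small multiple of \(|m-m_0|^2\) to \(Q\), we may assume that the maximum is strict. We also normalize \(Q(m_0)=0\). For small \(\rho\), let \(\vartheta\) be a cutoff that equals \(1\) for \(|m-m_0|\le\rho\) and vanishes for \(|m-m_0|\ge2\rho\). Let \(\chi\) be a cutoff that vanishes below \(E\) and equals \(1\) above \(\kappa\). The function \(\psi=\phi\,\vartheta(m)\chi(f)\) vanishes on \(\cM_N(-\infty,c)\), so Lemma~\ref{lem:coer} applies to it.

We compare the upper limits of \(\eps\log\) of the two sides. Since \(\mu(f\le\kappa)\le e^{\kappa/\eps}\), the left side gives at least \(\Psi(m_0)\). On the right, the terms containing \(\nabla\phi\) or \(\chi'\) give at most \(\kappa+C\rho\). The term containing \(\nabla\vartheta\) gives at most the maximum of \(\Psi-Q\) over \(\rho\le|m-m_0|\le2\rho\). For small \(\rho\) both numbers are less than \(\Psi(m_0)\), a contradiction.

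For (P2), write \(\sigma=\sum_im_iu_i+\sqrt{1-|m|^2}\,\omega\), where \(\omega\) is a unit vector orthogonal to the spikes. In these coordinates \(\mathrm d\mu=e^{U(m,\omega)/\eps}\dd m\dd\omega\), with
\[
U=f+\tfrac12\eps(N-r-2)\log(1-|m|^2)+\text{const}.
\]
The first two \(m\)-derivatives of \(U\) are bounded on compact subsets of \(\cD\), uniformly in \(N\) and \(\omega\). Let \(\phi_\pm\) and \(U_\pm\) be the values at \((m\pm v,\omega)\), and let \(O=\{|m-m_0|<\rho\}\). Integrating along segments gives
\[
\int_O(\phi_\pm-\phi)^2\dd\mu\le C\eps^{-1}e^{C|v|/\eps}\cE(\phi)\le C\eps^{-1}e^{(\kappa+C|v|)/\eps}.
\]
Let \(O'\) be the subset of \(O\) where \(\min(\phi_+,\phi_-)\ge\phi/2\). On \(O\setminus O'\) we have \(\phi^2\le4\sum_\pm(\phi_\pm-\phi)^2\). So if \(\kappa+C|v|<\Psi(m_0)\), then \(\limsup\eps\log\int_{O'}\phi^2\dd\mu\ge\Psi(m_0)\). Since \(U_++U_-\ge2U-C|v|^2\), the Cauchy--Schwarz inequality gives
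\[
\prod_\pm\int_O\phi_\pm^2e^{U_\pm/\eps}\dd m\dd\omega\ge\frac1{16}e^{-C|v|^2/\eps}\Big(\int_{O'}\phi^2\dd\mu\Big)^2 .
\]
The factors on the left are the integrals of \(\phi^2\dd\mu\) over the two translates of \(O\). Letting \(N\to\infty\) and then \(\rho\to0\) proves (P2).

For \(\phi=1\) this argument is locally uniform in \(m_0\), so \(\Phi\) is locally semiconvex. By Lemma~\ref{lem:ldp} it is also semiconcave. A function with both properties has a locally Lipschitz gradient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that such functions exist. By Rademacher's theorem, \(\nabla\Phi\) is differentiable outside a null set, and the image of this set under \(\nabla\Phi\) is null. Choose a very small vector \(\ell\) outside this image. Subtract \(\ell\cdot m\) from \(\Phi\) and \(\Phi^\pm\), and replace \(\kappa\) by \(\kappa+|\ell|\). The sets \(A_a\) remain separated, and the new pass \(P\) between \(A^+\) and \(A^-\) still exceeds \(\kappa\). Property (P2) persists, and (P1) holds for all \(Q\) with sufficiently small coefficients. Now \(\Phi\) is twice differentiable at each of its critical points.

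\emph{Step 1: the two sides.} Let \(K^\pm\) be the union of the components of \(\{\Phi>P\}\) that meet \(A^\pm\). These open sets are disjoint, by the definition of \(P\). Suppose that \(\Phi^+>P\) somewhere in a component of \(\{\Phi>P\}\). On the boundary of the component we have \(\Phi^+\le\Phi=P\), so \(\Phi^+\) has a local maximum inside. By (P1) this maximum lies in \(A^+\). The same holds for \(\Phi^-\), and hence
\[
K^\pm=\{\Phi^\pm>P\},\qquad\{\Phi>P\}=K^+\sqcup K^- .
\]
Moreover \(\Phi^\pm<P\) on \(K^\mp\), because a point of equality would be a local maximum of \(\Phi^\pm\) outside \(A^\pm\).

\emph{Step 2: a contact point.} Superlevel sets of \(\Phi\) are compact. Taking a Hausdorff limit, we find a compact connected set \(\mathcal K\subset\{\Phi\ge P\}\) that meets \(A^+\) and \(A^-\). If \(\mathcal K\) meets \(A_a\), then separation gives \(\Phi>P\) on \(A_a\). Thus \(\mathcal K\cap A^\pm\subset K^\pm\).

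The closed sets \(\{\Phi^+\ge P\}\) and \(\{\Phi^-\ge P\}\) cover \(\mathcal K\), and each of them meets it. So they have a common point \(m_*\in\mathcal K\). By Step 1, \(m_*\notin K^+\cup K^-\). Therefore
\[
\Phi^+(m_*)=\Phi^-(m_*)=\Phi(m_*)=P,\qquad m_*\notin A^+\cup A^- .
\]
Combining (P2) with \(\Phi^\pm(m_*-v)\le\Phi(m_*-v)\), we get for small \(v\)
\begin{equation}\label{eq:low}
\Phi^\pm(m_*+v)\ge P+\nabla\Phi(m_*)\cdot v-C|v|^2 .
\end{equation}
Since \(K^+\) and \(K^-\) are disjoint, this forces \(\nabla\Phi(m_*)=0\). Consequently \(\Phi(m_*+v)=P+q(v)+o(|v|^2)\) for a quadratic form \(q\).

\emph{Step 3: a forbidden maximum.} Let \(\nu\) be a unit eigenvector for the largest eigenvalue of \(q\). Fix a small \(\theta>0\), and then a small \(\rho>0\). Define
\[
\mathcal H=\{v\colon|v|\le\rho,\ v\cdot\nu\ge0\},\qquad
\mathcal C=\{v\in\mathcal H\setminus\{0\}\colon q(v)\ge\tfrac12\theta|v|^2\}.
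\]
Rotating \(v\in\mathcal H\) towards \(\nu\) does not decrease \(q\), so \(\mathcal C\) is connected or empty. Also \(m_*+\mathcal C\subset\{\Phi>P\}\). Hence \(m_*+\mathcal C\) misses one of the sets \(K^\pm\), say \(K^+\). Using \(\Phi^+\le P\) on \(m_*+\mathcal C\) and \(\Phi^+\le\Phi\) elsewhere, we find
\[
\Phi^+(m_*+v)\le P+\tfrac34\theta|v|^2\qquad(v\in\mathcal H).
\]
It follows that
\[
v\longmapsto\Phi^+(m_*+v)+\tfrac14\theta\rho\,v\cdot\nu-\theta|v|^2
\]
is at most \(P\) on the boundary of \(\mathcal H\). By~\eqref{eq:low} it exceeds \(P\) at \(v=s\nu\) for small \(s>0\). So it has a local maximum in the interior of \(\mathcal H\). The corresponding point lies outside \(A^+\), and there \(\Phi^+\ge P-\theta\rho^2/4>\kappa\). This contradicts (P1).
\end{proof}

\subsection{Proof of the results on transition times and eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
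Each \(m^a\) is a strict local maximum of \(\Phi_\infty\). So the sets \(A_a\) are separated when \(\delta\) is small and \(\beta\) is large. Choose \(c\) such that~\eqref{eq:hyp} holds with \(\cA_a=B(\sigma_a,\delta/2)\). Fix levels \(E<E'<E''<\min_{a\ne b}\Gamma_{ab}\) close to \(E\). If \(E=-\infty\), take them below \(\min f\).

\emph{Two inequalities.} For a Lipschitz function \(\phi\), let \(\bar\phi_a\) be its \(\mu\)-average on \(B_a\). Let \(\vartheta_a\) be a cutoff that equals \(1\) on \(\cA_a\) and vanishes off \(B_a\). Let \(\chi\) vanish below \(E\) and equal \(1\) above \(E'\). Apply Theorem~\ref{thm:saddle} to \(\phi\,\chi(f)(1-\sum_a\vartheta_a)\), and (D1) on each \(B_a\). This gives
\begin{equation}\label{eq:star}
\int\phi^2\dd\mu\le C\cE(\phi)+C\sum_a\mu(B_a)\bar\phi_a^2+C\int_{\{f\le E'\}}\phi^2\dd\mu .
\end{equation}
By Lemma~\ref{lem:ldp}, \(\mu(B_a)\le e^{(\Phi_a+o(1))/\eps}\).

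The function \(\phi-\sum_a\vartheta_a(\phi-\bar\phi_a)\) equals \(\bar\phi_a\) on \(\cA_a\), and by (D1) its energy is at most \(C\cE(\phi)\). Between \(\bar\phi_a\) and \(\bar\phi_b\) there is an open interval of length at least \(|\bar\phi_a-\bar\phi_b|/n\) that contains none of the averages. Truncating to this interval and rescaling gives a test function for some \(\Capa(\cA_I,\cA_{I^{\mathrm c}})\) with \(a\in I\) and \(b\notin I\). Theorem~\ref{thm:cap} yields, uniformly in \(\phi\),
\begin{equation}\label{eq:diff}
(\bar\phi_a-\bar\phi_b)^2\le e^{(-\Gamma_{ab}+o(1))/\eps}\cE(\phi).
\end{equation}

\emph{Proof of (2).} Let \(J\) consist of the first well and of the wells with depths \(d_1,\dots,d_j\). For \(a\in J\) consider \(g_{\{z_a\},\Phi_a-d_j}\), where \(z_a\) maximizes \(\Phi\) on \(A_a\). These \(j+1\) functions are positive on disjoint sets. Otherwise the component for some \(a\) would contain the component for some \(b<a\), and the depth of \(a\) would be less than \(d_j\). By~\eqref{eq:test} and the min-max principle, \(\Lambda_j\le e^{(-d_j+o(1))/\eps}\).

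Conversely, impose the \(j\) linear conditions that \(\bar\phi\) vanish at the first well and at the wells with depths \(d_1,\dots,d_{j-1}\). For any other \(a\) there is \(b<a\) with \(\Phi_a-\Gamma_{ab}\le d_j\). Since \(\Phi_a\le\Phi_b\), induction on \(a\) and~\eqref{eq:diff} give
\[
e^{\Phi_a/\eps}\bar\phi_a^2\le e^{(d_j+o(1))/\eps}\cE(\phi).
\]
If \(E=-\infty\), the last term of~\eqref{eq:star} is absent, and the lower bound on \(\Lambda_j\) follows. Imposing \(\bar\phi_a=0\) for all \(a\) gives \(\Lambda_n\ge1/C\).

\emph{Proof of (3).} It remains to bound the last term of~\eqref{eq:star} when \(\bar\phi_1=0\). We use a path argument as in~\cite{HKS}. Join a point \(\sigma\) with \(f(\sigma)\le E'\) to \(\sigma_1\) by three great circle arcs. The first shrinks \(m\) radially to \(0\), the second stays in \(\{m=0\}\), and the third increases \(m\) radially. By homogeneity, \(V\ge\min(V(m(\sigma)),0)\) along the path. As \(|H|\le E_0+o(1)\), the function \(f\) never falls below \(f(\sigma)-d\) along it, where \(d=2\max(E,E_0)+\frac14\).

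Each arc is an orbit of a plane rotation. These rotations preserve volume and carry \(B(\sigma,\eta)\) into \(B_1\) if \(\eta\le\delta\). Integrating along the orbits and using (D1), we get
\[
\int_{B(\sigma,\eta)}\phi^2\dd\mu\le Ce^{(d+C\eta)/\eps}\Big(\int_{B_1}\phi^2\dd\mu+\eps^{-1}\cE(\phi)\Big)\le C\eps^{-1}e^{(d+C\eta)/\eps}\cE(\phi).
\]
At most \((C/\eta)^N\) such balls cover \(\{f\le E'\}\). For small \(\eta\) and large \(\beta\), the total is at most \(e^{d_j/\eps}\cE(\phi)\).

\emph{Proof of (1).} Put \(P=\max_{b\ne a}\Gamma_{ab}\) and \(O=\{f>E'\}\setminus\bigcup_{b\ne a}B_b\). Let \(R_a\) be the first Dirichlet eigenvalue of \(-\cL\) on \(O\), with normalized eigenfunction \(u\ge0\). By~\eqref{eq:star}, the second eigenvalue is at least \(1/C\). By~\eqref{eq:star} and~\eqref{eq:diff}, \(R_a\ge e^{(P-\Phi_a-o(1))/\eps}\). For the reverse bound, use \(g_{A_a,P}\circ m\) multiplied by a cutoff in \(f\) between \(E'\) and \(E''\). Inserting the same function in~\eqref{eq:star} shows that \(\mu(B_a)=e^{(\Phi_a+o(1))/\eps}\).

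Let \(T'\) be the exit time from \(O\). We claim that \(\mathbf P_\sigma(T'\le N^2)\to0\) uniformly on \(B_a\). Fix \(\rho\gg\delta\) such that \(B(\sigma_a,\rho)\subset O\) and \(\nabla^2f\preceq-c_0/2\) on this ball. The function \(\psi=e^{-f/(2\eps)}\) satisfies
\[
\cL\psi=-\psi\Big(\frac{|\nabla f|^2}{4\eps}+\frac{\Delta f}2\Big).
\]
For large \(\beta\) this is nonpositive on \(B(\sigma_a,\rho)\setminus B_a\), and on \(B_a\) it is at most \(CN\psi\). By Dynkin's formula, the probability of leaving \(B(\sigma_a,\rho)\) by time \(N^2\) is at most \(CN^3e^{(C\delta^2-\rho^2/C)/\eps}\). This proves the claim.

Let \(X_s\) denote the dynamics. The spectral theorem and (D2) give, for \(s\ge N^2\) and \(|\phi|\le1\),
\begin{equation}\label{eq:spec}
\mathbf E_\sigma[\phi(X_s);T'>s]=e^{-R_as}u(\sigma)\int u\phi\dd\mu+O(e^{C/\eps-s/C}).
\end{equation}
With \(\phi=1\) and \(s=N^2\), this shows that \(u(\sigma)\int u\dd\mu\to1\) uniformly on \(B_a\). Hence \(R_aT'\) converges to the standard exponential law, uniformly on \(B_a\).

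Finally we show that \(\mathbf P_\sigma(T'=T_a)\to1\). By~\eqref{eq:spec}, the laws of \(X_{N^2}\) from any two points of \(B_a\) are within \(o(1)\) in total variation. We may therefore start from \(\mu\) conditioned on \(B_a\). By~\eqref{eq:fall}, the probability of hitting \(\{f\le E'\}\) by time \(N/R_a\) is then at most \(e^{(E''-P+o(1))/\eps}\), which tends to zero.
\end{proof}

\section{Analysis of the variational formula for local maxima}\label{sec:var}

Throughout this section the model is pure. Put \(\Sigma_0(y)=\frac12(1+\log(p-1))-y^2+\Omega(2y/E_\infty)\). The ground state energy \(E_0\) is the unique positive zero of \(\Sigma_0\), and \(E_0>E_\infty\)~\cite{ABC,Sub}. We begin by locating the points of nonnegative complexity for general \(V\). Case (iii) below is essentially contained in~\cite[Section 5]{Pic}.

\begin{lem}\label{lem:cases}
If \(\Sm(m,x)\ge0\), then one of the following holds.
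\begin{itemize}
\item[(i)] \(\tau<0\) and \(x-V(m)\le E_0\).
\item[(ii)] \(0\le\tau<\tc\) and \(y\le E_0-(E_0-E_\infty)\tau/\tc\).
\item[(iii)] \(\tau\ge\tc\), the number \(w=1-|m|^2\) is at most \(1/(p-1)\), and
\begin{equation}\label{eq:triv}
\nabla V(m)=\sqrt{\frac p{2w}}\,m,\qquad x=V(m)+\sqrt{\frac{pw}2}.
\end{equation}
\end{itemize}
At every solution of~\eqref{eq:triv} with \(w\le1/(p-1)\) we have \(\St=0\) and \(t=g+1/g\), where \(g=\sqrt{(p-1)w}\).
\end{lem}

\begin{proof}
Necessarily \(t\ge2\). By the Cauchy--Schwarz inequality, \(p^2\tau^2\le|h|^2|m|^2\). If \(\tau<0\), the monotonicity of \(\Omega\) on \([0,\infty)\) gives \(\St\le\Sigma_0(y-\tau)\), which proves (i).

For \(\tau\ge0\) we have
\[
\St\le\bar\Sigma(\tau,y):=\Sigma_0(y)+2y\tau-\tau^2+J(\tau),\qquad
J(\tau)=\sup_{0<\alpha<1}\Big\{\frac12\log(1-\alpha)-p\tau^2\Big(\frac1\alpha-1\Big)\Big\}.
\]
The expression in braces is strictly concave in \(\alpha\). For \(\tau>0\) it is maximal at \(\alpha=1-w\), where
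\begin{equation}\label{eq:wtau}
\tau=\frac{1-w}{\sqrt{2pw}},\qquad\text{that is,}\qquad\sqrt w=\sqrt{1+\frac{p\tau^2}2}-\tau\sqrt{\frac p2}.
\end{equation}
Thus \(J=\frac12\log w-\frac12(1-w)\) and \(J'=-\sqrt{2pw}\). In particular \(J'\) is strictly concave in \(\tau\). The function \(\bar\Sigma\) is strictly concave in \(y\), because \(\Omega''\le1/2\). Its partial derivatives are
\[
\partial_\tau\bar\Sigma=2(y-\tau)-\sqrt{2pw},\qquad\partial_y\bar\Sigma=2(\tau-y)+2\Omega'(t)/E_\infty .
\]

The condition \(\tau\ge\tc\) means \(w\le1/(p-1)\). In this range, the curve \(y=\tau+\sqrt{pw/2}\) has \(t=g+1/g\), and both partial derivatives vanish on it. The curve starts at \((\tc,E_\infty)\), where \(\bar\Sigma=0\). So \(\bar\Sigma\le0\) for \(\tau\ge\tc\), with equality only on the curve. Equality in the preceding bounds gives (iii) and the last assertion.

Let \(S(\tau)\) be the value of \(\bar\Sigma\) on the segment from \((0,E_0)\) to \((\tc,E_\infty)\). Then \(S(0)=S(\tc)=S'(\tc)=0\). The derivative \(S'\) is the sum of an affine function, of \(J'\), and of a negative multiple of \(\Omega'(t)\). Since \(\Omega'\) is convex on \([2,\infty)\), the function \(S'\) is strictly concave. It has a zero in \((0,\tc)\) by Rolle's theorem, so it is negative before that zero and positive between it and \(\tc\). Hence \(S\le0\). Finally,
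\begin{equation}\label{eq:dy}
\partial_y\bar\Sigma<0\qquad\text{for }\tau\le\tc,\ y>E_\infty ,
\end{equation}
by concavity in \(y\) and because \(\partial_y\bar\Sigma(\tc,E_\infty)=0\). This proves (ii).
\end{proof}

The next lemma uses the trivialization of the pure model in a strong external field~\cite{Fyo,BCNS,HS}. We rederive it in the form that we need.

\begin{lem}\label{lem:well}
We have \(G_\infty(s)=\sqrt{p(1-s^2)/2}\) whenever \(1-s^2\le1/(p-1)\).

Let \((m^a,x^a)\) solve~\eqref{eq:triv} with \(w<1/(p-1)\) and \(\gamma_1<1/g\). Then \(m^a\) is a strict local maximum of \(\Phi_\infty\) of height \(x^a\), and there is a point \(\sigma_a\) with properties {\rm(1)} and {\rm(2)} of Definition~\ref{def:simple} for any \(E<x^a\). If \(\{x\ge E,\ \Sm\ge0\}\) consists of finitely many such pairs, all with \(x^a>E\), then the model has simple wells above \(E\).
\end{lem}

\begin{proof}
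Fix \(m^a\in\cD\) with \(w_0=1-|m^a|^2<1/(p-1)\), and put \(h=\sqrt{p/(2w_0)}\,m^a\) and \(v=(p-1)w_0\). We first study \(H^h=H+h\cdot m\). The function \(\Omega(t)\) is concave in \(t^2\), and its tangent line gives
\[
\Omega(t)\le\frac{vt^2}{2(1+v)}-\frac{1+\log v}2 .
\]
Insert this in the complexity of \(H^h\), maximize over \(y\), and use \(p^2\tau^2\le|h|^2|m|^2\). With \(w=1-|m|^2\), the result is
\[
\St\le\frac12\log\frac w{w_0}-\frac{|h|^2}p+\frac{p\tau^2}{1-w_0}\le\frac12\Big(\log\frac w{w_0}+1-\frac w{w_0}\Big)\le0 .
\]
Equality holds only at \((m,x)=\pm(m^a,\sqrt{p/(2w_0)})\), where \(|t|>2\).

Apply (K1) away from these two points, and (K3) to \(\pm H^h\) at them. W.h.p., every point with sufficiently small gradient has \((m,H^h)\) close to one of the two values, and its Hessian is uniformly negative definite or uniformly positive definite accordingly. So \(H^h\) is a Morse function whose critical points are all maxima or minima. By the Morse inequalities it has a unique local maximum \(\sigma^h\) when \(N\ge3\). A point with small gradient and uniformly negative definite Hessian is close to a local maximum. Hence every approximate critical point of the first type is close to \(\sigma^h\).

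In particular \(m(\sigma^h)\to m^a\) and \(F_\infty(h)=\sqrt{p/(2w_0)}=\sqrt{p/2+|h|^2}\). The formula for \(G_\infty\) follows from~\eqref{eq:Ginf} and continuity.

Now let \((m^a,x^a)\) be as in the statement. Then \(m^a\) is a critical point of \(\Phi_\infty\), with Hessian
\[
\nabla^2V(m^a)-\sqrt{p/(2w_0)}\,\big(I-m^a(m^a)^\top\big)^{-1}.
\]
This is negative definite because \(\gamma_1<1/g\). We have \(|\nabla f(\sigma^h)|\to0\) and \(f(\sigma^h)\to x^a\). By (K3), applied to \(f\), the Hessian \(\nabla^2f(\sigma^h)\) is uniformly negative definite. So \(f\) has a nondegenerate maximum \(\sigma_a\) within \(o(1)\) of \(\sigma^h\).

For the last claim, Proposition~\ref{prop:crit} shows that each \(\sigma\in\cM_N(E,c)\) has \((m,f)\) close to some \((m^a,x^a)\) when \(c\) is small. Then \(\sigma\) is an approximate critical point of the first type for the corresponding \(H^h\), and so it is close to \(\sigma_a\).
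\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Step 1: the solutions of~\eqref{eq:triv}.} Consider a solution with \(w\le1/(p-1)\). For every \(i\) with \(m_i\ne0\) we have \(k\lambda_im_i^{k-2}=\sqrt{p/(2w)}\). It follows that \(x=\mathsf e(w)\), and that \(\xi''(1)^{-1/2}\nabla^2V(m)\) is \((k-1)/g\) times the projection onto these coordinates.

If at least two coordinates are nonzero, then \(\gamma_1=(k-1)/g>1/g\), and so \(\Sm<0\). This confirms the numerical observation in~\cite{Pic} that these points are not maxima.

If exactly one coordinate is nonzero, then \(\gamma_1=(k-1)w/g\). Put \(E_{\mathrm c}=\mathsf e(1/(p-1))=E_\infty+(p/k-1)\tc\). If \(w\ge1/(k-1)\), then \(k\ge p\) and \(x\le E_{\mathrm c}\le E_\infty<E_0\), because \(\mathsf e\) increases beyond \(1/(k-1)\). Otherwise \(w=w(\lambda_i)\) and \(\gamma_1<1/g\), and the point is one of the wells in the statement.

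\emph{Step 2: the wells are simple.} First let the parameters lie in~\eqref{eq:region}, and put
\[
E_1=\min\Big\{\min_{i\ne j}E(\lambda_{ij}),\ \max(E_0,E_{\mathrm c})+1\Big\}.
\]
Then \(E_1>E_0\). Also \(E_1\ge E_{\mathrm c}\), since \(E_{\mathrm c}=E(\lc)\) for \(k\le p\) and \(E_{\mathrm c}<E_0\) for \(k\ge p\).

By homogeneity, \(V=p\tau/k\) and \(x=y+(p/k-1)\tau\). In case (i) of Lemma~\ref{lem:cases} we get \(x<E_0\). In case (ii) we get
\[
x\le(1-\tau/\tc)E_0+(\tau/\tc)E_{\mathrm c}<E_1 .
\]
By Step 1, the set \(\{x\ge E_1,\ \Sm\ge0\}\) consists of the wells. They have \(\tau>\tc\) and \(x>E_1\), because \(\lambda_i>\lambda_{ij}\).

The function \(\Sm\) is jointly upper semicontinuous in \((\lambda,m,x)\), and it tends to \(-\infty\) as \(|x|\to\infty\), locally uniformly in \(\lambda\). Choose \(E\in(E_0,E_1)\) close to \(E_1\). For all nearby parameters, the set \(\{x\ge E,\ \Sm\ge0\}\) then lies in a small neighborhood of the original wells. There \(\tau>\tc\), so by Lemma~\ref{lem:cases} and Step 1 this set consists of the wells for the new parameters. Lemma~\ref{lem:well} shows that they are simple wells above \(E\).

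The same lemma gives \(\cF_\infty(\lambda)\ge E(\lambda)\) for \(\lambda\ge\lc\). By continuity, \(\cF_\beta(\lambda_{ij})>E\) for nearby parameters and large \(\beta\).

\emph{Step 3: the passes.} For a well \(a\) in the direction \(\hat e_a=\pm e_i\), set \(\ell_a(m)=\lambda_i^{1/(k-2)}\hat e_a\cdot m\), and let \(\ell=\max_a\ell_a\). Then \(V(m)\le\max(\ell,0)^{k-2}|m|^2\). The cell \(\{\ell_a=\ell\}\) contains \(A_a\) in its interior, and on this cell \(V\le\lambda_i|m|^k\).

At a boundary point of the cell with \(\ell>0\), we also have \(\ell_b=\ell\) for a well \(b\) of another spike \(u_j\). Then \(|m|^2\ge\ell^2\lambda_{ij}^{-2/(k-2)}\), and so \(V\le\lambda_{ij}|m|^k\). At boundary points with \(\ell\le0\) we have \(V\le0\). Therefore
\begin{equation}\label{eq:up}
\max_{b\ne a}\Gamma_{ab}\le\max_{j\ne i}\cF_\beta(\lambda_{ij}).
\end{equation}
If \(s>0\) is a local maximum of \(\lambda_is^k+G_\beta(s)\) of height greater than \(E\), then \(s\hat e_a\) is a local maximum of \(\Phi_\beta\). By~\eqref{eq:peaks} it lies in \(A_a\). In particular \(\Phi_a=\cF_\beta(\lambda_i)\).

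Let \(b\) be a well of a spike \(u_j\) with \(j\ne i\), and let \(s_*\) attain \(\cF_\beta(\lambda_{ij})\). On the quarter circle from \(s_*\hat e_a\) to \(s_*\hat e_b\), H\"older's inequality gives \(V\ge\lambda_{ij}s_*^k\). So \(\Phi_\beta\ge\cF_\beta(\lambda_{ij})\) there. Consider the component of \(s_*\) in \(\{s\colon\lambda_is^k+G_\beta(s)\ge\cF_\beta(\lambda_{ij})\}\). It does not contain \(0\), since \(G_\beta(0)\le E_0<E\). It therefore contains a local maximum \(s>0\), which connects \(s_*\hat e_a\) to \(A_a\). The same holds for \(b\). Hence \(\Gamma_{ab}\ge\cF_\beta(\lambda_{ij})>E\).

Opposite wells are joined through a well of another spike, so all passes exceed \(E\) and Theorem~\ref{thm:time} applies. Together with~\eqref{eq:up} and the monotonicity of \(\cF_\beta\), these lower bounds give the stated exponents and depths.
\end{proof}

We turn to the quadratic spike. Put \(z=\lambda/\lc\), and define \(g_0\in(0,1)\) by \(g_0+1/g_0=2E_0/E_\infty\). Then \(\ld=\lc/g_0\).

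\begin{lem}\label{lem:quad}
Let \(V(m)=\lambda m^2\) with \(\lambda>\ld\). If \(0<\tau\le\tc\), \(y\ge E_\infty\) and \(x\ge E_0\), then \(\St(m,x)<0\).
\end{lem}

\begin{proof}
Write \(\alpha=m^2\) and \(w=1-\alpha\). Then \(\tau=E_\infty z\alpha/2\) and \(x=y+(p/2-1)\tau\). The condition \(\tau\le\tc\) reads \(z\alpha\le(p-2)/(p-1)\). We have
\[
\St=\Sigma_0(y)+2y\tau-\tau^2+\frac12\log(1-\alpha)-p\tau^2\Big(\frac1\alpha-1\Big).
\]
For fixed \((\tau,y)\) with \(\tau\le\tc\), the maximizing \(\alpha\) is at least \(2\tau/E_\infty\), by~\eqref{eq:wtau}. So \(\St\) is strictly decreasing in \(z>1\) at fixed \((\tau,y)\). It therefore suffices to prove \(\St\le0\) for \(z=1/g_0\). By~\eqref{eq:dy} we need only consider the lower boundary of the region. This consists of a segment of \(\{x=E_0\}\) starting at \(\alpha=0\), possibly followed by a segment of \(\{y=E_\infty\}\) ending at \(\tau=\tc\).

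On the first segment, \(t=g_0+1/g_0-(p/2-1)\alpha/g_0\). Writing \(t=g+1/g\) with \(g\le1\) and differentiating, we find
\[
\frac{\mathrm d\St}{\mathrm d\alpha}=\frac1{2w}\,(zwg-1)\Big(1-\frac{(p-1)zw}g\Big).
\]
We have \(p/2-1\ge1-g_0^2\). This is clear for \(p\ge4\). For \(p=3\) it says that \(g_0^2\ge1/2\), which follows from \(\Sigma_0(\sqrt{3/2})=\log2-3/4<0\). Hence, for \(\alpha>0\),
\[
t\le g_0(1+\alpha)+\frac w{g_0}<\frac{g_0}w+\frac w{g_0}.
\]
Since \(t\ge2\) on the segment, \(w\) stays above \(g_0\), and then \(g\ge g_0/w\). So \(zwg\ge1\), and the derivative is nonpositive. As \(\St=0\) at \(\alpha=0\), we get \(\St\le0\) on this segment.

On the second segment \(\St\le0\) at both ends, by the previous paragraph and because \(\bar\Sigma(\tc,E_\infty)=0\). Its derivative in \(\alpha\) is the concave function
\[
D(\alpha)=-\frac1{2w}-\frac{(p-1)z^2}2(1-2\alpha)+\frac{(p-1)z}p(2-z\alpha).
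\]
At the right end, \(D=\frac12(p-1)z\,[\,2-z-(1+(p-1)(z-1))^{-1}]\), which is nonnegative for \(1\le z\le3/2\). For \(z\ge3/2\) we have \((p-1)zw\ge(p+1)/2\) on the segment, so that
\[
D'=-\frac1{2w^2}+\frac{(p-1)^2z^2}p\ge0 .
\]
In neither case can \(D\) pass from positive to negative values. The maximum of \(\St\) is therefore attained at an end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
The nonzero solutions of~\eqref{eq:triv} have \(g=1/z<1\) and \(\gamma_1=w/g<1/g\). Lemma~\ref{lem:well} provides the points \(\sigma_\pm\), whose correlations converge to strict local maxima of \(\Phi_\infty\). By Lemma~\ref{lem:ldp}, \(\Phi_\beta\) and \(\Phi_\infty\) are concave functions of \(m^2\). So these maxima are global and have height \(\cF_\infty(\lambda)>E_0\). For large \(\beta\), the peaks of \(\Phi_\beta\) have height \(\cF_\beta(\lambda)\), and the pass is \(\Phi_\beta(0)=\cF_\beta(0)\). The latter tends to \(E_0\) as \(\beta\to\infty\).

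At \((m,x)=(0,E_0)\) we have \(\St=0\), \(t=g_0+1/g_0\) and \(\gamma_1=z\).

\emph{Proof of (1).} If \(z>1/g_0\), then \(\Sm(0,x)<0\) for all \(x\ge E_0\). By Lemmas~\ref{lem:cases} and~\ref{lem:quad}, the set \(\{x\ge E_0,\ \Sm\ge0\}\) consists of the two wells. The set \(\{\Sm\ge0\}\) is compact and misses \(\{x=E_0\}\). So the same is true with \(E_0\) replaced by some \(E<E_0\). Lemma~\ref{lem:well} and Theorem~\ref{thm:time} give the result.

\emph{Proof of (2).} Let \(z<1/g_0\), and let \(\eta>0\) be small. W.h.p.\ \(\max H\le E_0+\eta\). Consider a point \(\sigma\) with \(m(\sigma)=0\) and \(f(\sigma)\ge E_0-4\eta\). It nearly maximizes \(H\), so \(|\nabla f(\sigma)|=|\nabla H(\sigma)|\le C\sqrt\eta\). By (K3), \(\nabla^2f(\sigma)\preceq-c_0\), with \(c_0\) independent of \(\eta\). For a small fixed \(\rho\), Taylor's formula gives
\[
f\le E_0+\eta+C\rho\sqrt\eta-\tfrac14c_0\rho^2<E_0-4\eta\qquad\text{on }\partial B(\sigma,\rho),
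\]
provided that \(\eta\) is small enough. Hence every path from \(B(\sigma_+,\delta)\) to the equator meets \(\{f\le E_0-4\eta\}\).

By~\eqref{eq:fall} and~\eqref{eq:ball}, the probability that this happens by time \(e^{(D_\beta+\eta)/\eps}\) is at most
\[
\exp\Big\{\eps^{-1}\big(D_\beta+\eta+E_0-3\eta-\cF_\infty(\lambda)+C\beta^{-1}\log\beta+o(1)\big)\Big\}.
\]
As \(\beta\to\infty\) we have \(D_\beta\to\cF_\infty(\lambda)-E_0\). So the bound tends to zero for every sufficiently large \(\beta\).
\end{proof}

\appendix

\section{Auxiliary result for Section~\ref{sec:back}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kr}]
Let \(\theta\) be small, and put \(\rho=\theta^4\) and \(\iota=\theta^8\). We write \(o_\theta(1)\) for quantities that vanish when \(N\to\infty\) and then \(\theta\to0\). Let \(\mathsf v\) be the volume of a ball of radius \(\rho\) in \(\R^{N-1}\), and put \(\Xi=\frac12\log\xi''(1)+\Omega(t)\). Let \(\mathcal S\) be the set of \(\sigma\) with \(|\nabla f(\sigma)|\le\rho\) for which the other three quantities in~\eqref{eq:approx} are at most \(\theta\). We compare two estimates of its surface area \(|\mathcal S|\).

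Suppose that \(\sigma_0\) satisfies~\eqref{eq:approx}, and put \(\mathbf M=\nabla^2f(\sigma_0)\). Consider the ellipsoid
\[
\{v\perp\sigma_0\colon|(\mathbf M^2+\theta^2)^{1/2}v|\le(1-\theta)\rho\}.
\]
Its points have \(|v|\le\theta^3\). For \(\sigma=v+\sqrt{1-|v|^2}\,\sigma_0\), Taylor's formula and Lemma~\ref{lem:reg} give
\[
|\nabla f(\sigma)|\le|\mathbf Mv|+2\iota+C|v|^2\le\rho .
\]
The other three quantities change by at most \(C\theta^3\), so \(\sigma\in\mathcal S\). The map \(v\mapsto\sigma\) does not decrease area. By~\eqref{eq:hess} and the uniform semicircle law, \(\det(\mathbf M^2+\theta^2)^{1/2}\le e^{N(\Xi+o_\theta(1))}\). Thus, w.h.p., the existence of \(\sigma_0\) implies
\begin{equation}\label{eq:area}
|\mathcal S|\ge\mathsf v\,e^{-N(\Xi+o_\theta(1))}.
\end{equation}

Next we bound \(\mathbb E|\mathcal S|\), first for \(|m_0|<1\). We use the independence of \(H(\sigma)\), \(\nabla H(\sigma)\) and \(\mathbf W(\sigma)\). The following bounds hold up to factors \(e^{No_\theta(1)}\).
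\begin{itemize}
\item The set \(\{|m(\sigma)-m_0|\le\theta\}\) has area at most \((2\pi e(1-|m_0|^2)/N)^{N/2}\).
\item The gradient is Gaussian with covariance \(\frac p{2N}I\), and its mean has squared length \(|h|^2-p^2\tau^2\). So the constraint on it has probability at most \(\mathsf v\,(N/(\pi p))^{N/2}e^{-N(|h|^2/p-p\tau^2)}\).
\item The constraint on \(f(\sigma)\) has probability at most \(e^{-N(y-\tau)^2}\).
\item Given these constraints, the one on the Hessian has probability at most \(e^{-N\mathcal I'}\), for any fixed \(\mathcal I'<\mathcal I\).
\end{itemize}
Multiplying, we obtain
\[
\mathbb E|\mathcal S|\le\mathsf v\exp\{N(\St(m_0,x_0)-\mathcal I'-\Xi+o_\theta(1))\}.
\]
Choose \(\mathcal I'>\St(m_0,x_0)\) and then \(\theta\) small. By Markov's inequality,~\eqref{eq:area} has probability tending to zero. If \(|m_0|=1\), the area in the first item is at most \((C\theta/N)^{N/2}\), and the same conclusion holds for small \(\theta\).
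\end{proof}

\end{document}
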